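# How Much Can Structured Layers Improve on Sparse Probabilistic Circuits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning and growing (Dang, Liu and Van den Broeck, 2022) turns a hidden Chow–Liu tree into a *sparse hidden tree*: a probabilistic circuit (PC) with one sparse matrix per variable. Low-rank, Monarch and butterfly architectures stack several sum layers instead, and multiplying these out can square the size. We bound how much such architectures can gain on variables with $k$ values. If the sparse circuit must keep the Chow–Liu tree, the gain can be nearly quadratic. If its tree may be chosen, then for fixed $k$ and $\varepsilon$, every smooth structured-decomposable PC of size $s$ with at most $D$ consecutive sum layers is matched by a sparse hidden tree of size $s\cdot\mathrm{poly}(D\log s)$, losing at most $\varepsilon$ bits per dimension on every input. For hidden Markov models the variable order can be kept, at overhead $(kD/\varepsilon)^{O(\log k/\varepsilon)}\,\mathrm{polylog}\,s$. Finally, for small $\varepsilon$, an overhead of $k^{\Omega(\log k/\varepsilon)}$ can be necessary on every tree, already for $D=2$. For $D=2$ and $k\ge1/\varepsilon$, these two exponents agree up to a constant factor.

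## 1 Introduction

Probabilistic circuits (PCs) compute likelihoods and marginals in time proportional to their number of edges, so it matters how those edges are spent. Dang, Liu and Van den Broeck [4] observed that dense layers spend them poorly. Their learner starts from a hidden Chow–Liu tree (HCLT) [8] and alternates between deleting edges and duplicating states. The result has one unstructured sparse matrix per variable.

Other work replaces each matrix by a product of cheap factors, as in low-rank [3], Monarch and butterfly layers [12]. On text8, Zhang et al. [12] report 1.57 bits per character for Monarch layers and 2.60 for pruning and growing, whose scale was limited by its implementation. Such a comparison leaves open whether structured layers are *inherently* more economical. They plausibly could be: a butterfly layer on $h$ states has $O(h\log h)$ edges, but its matrix has $h^2$ nonzero entries.

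In this work, we show that the answer depends on whether the tree is fixed. Pruning and growing never changes the tree, and this can be expensive. We construct a distribution that has a circuit of size $O(h\log h)$ with one rank-three layer. Every circuit of size at most $h^2/2$ that the learner can reach loses at least $1/30$ bit per dimension on it (Theorem 1).

Our main result is that this gap comes from the tree. Fix the alphabet and a tolerance $\varepsilon$, and take any smooth structured-decomposable PC with polylogarithmically many consecutive sum layers. It can be converted to the format of [4], on a suitable tree, with polylogarithmic overhead (Theorem 2). The conversion uses no data and loses at most $\varepsilon$ bits per dimension on every dataset. For hidden Markov models (HMMs), no change of variable order is needed.

The overhead for HMMs is exponential in $1/\varepsilon$, up to a logarithm in the exponent. We prove that exponential dependence is unavoidable, even for transitions with two factors and even if the sparse circuit may use any tree (Theorem 3).

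## 2 Probabilistic Circuits and Sparse Hidden Trees

There are $n$ variables, each with $k\ge2$ values. Logarithms are binary, and $\kappa=\log k$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Definition 1 (Latent Tree Circuit).** A latent tree circuit is a rooted tree in which each node $v$ has a finite set of states and a nonnegative matrix $P_v$, indexed by the states of its parent and its own. At the root, $P_v$ is a row vector. Each variable is attached to a distinct node $v$ through a nonnegative table $e_v$. Nodes without a variable are *silent*. The circuit computes
$$f(x)=\sum_{z}\ \prod_v P_v(z_{\mathrm{pa}(v)},z_v)\prod_{v\text{ not silent}}e_v(z_v,x_v).$$
Its *size* is the number of nonzero entries of the matrices $P_v$, and its *mass* is $\sum_x f(x)$. It is *normalized* if all rows of all matrices and tables sum to one. It has *$D$ layers per variable* if it has at most $Dn$ nodes. It is a *path* if every node has at most one child.

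We delete unreachable states, so the number of states is at most the size. A circuit of positive mass can be normalized by rescaling each state by the mass below it [9]. This divides $f$ by its mass, keeps the tree and does not increase the size.

Latent tree circuits capture structured PCs, as in [13]. Consider a smooth structured-decomposable PC with binary products, $s$ edges and at most $D$ consecutive sum units. Replace each node of its variable tree by a path of $D+1$ nodes, whose states are the units with that scope. Along the path, a sum unit moves to a child according to its weights, and other units stay put. At the end, a product unit passes its two children down and an input unit emits its variable. The result has size $O(Ds)$ and $O(D)$ layers per variable.

**Definition 2 (Sparse Hidden Tree).** A sparse hidden tree (SHT) is a normalized latent tree circuit with no silent nodes. A sparse HMM is an SHT that is a path.

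An HCLT is an SHT with dense matrices on the Chow–Liu tree, which is the maximum spanning tree under pairwise mutual information. Pruning sets entries to zero, growing replaces each entry by a $2\times2$ block, and parameter learning changes values. Every circuit that the learner of [4] reaches from an HCLT is therefore an SHT on the initial tree. Its size is its number of sum parameters.

## 3 A Quadratic Gap on the Chow–Liu Tree

Silent nodes that merely subdivide edges can be removed by multiplying matrices, which turns size $s$ into at most $s^2$. On a fixed tree this is nearly optimal, even if a substantial loss is tolerated.

**Theorem 1 (Cost of keeping the tree).** *For every sufficiently large power of two $h$, there is a distribution $p$ on $n=40\log h+2$ bits with a unique Chow–Liu tree $T$ such that:*

1. *$p$ has a normalized circuit of size $O(h\log h)$ on $T$ with one edge subdivided by a silent node;*
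2. *every SHT $q$ on $T$ of size at most $h^2/2$ satisfies $\mathrm{KL}(p\|q)\ge n/30$.*

The proof is in Appendix A.1. The bound holds for every pruning heuristic, any number of growing rounds and any parameter learner.

## 4 Near-Linear Simulation via Sampling and Waiting

In Theorem 1, one could close the gap by moving a single variable onto the silent node. In general there are many more silent nodes than variables, so this repair does not suffice. The next theorem shows that most silent nodes can be skipped.

**Theorem 2 (Simulation by sparse hidden trees).** *Let $p$ be computed by a normalized latent tree circuit of size $s\ge4$ with $D$ layers per variable, and let $0<\varepsilon\le1/2$. There is an SHT $q$ with*
$$q(x)\ge2^{-\varepsilon n}p(x)\qquad\text{for all }x$$
*and size at most $s\,(D\log s)^{O(\kappa^3/\varepsilon^2)}$. If the circuit is a path, $q$ can be a sparse HMM with the same variable order and size at most*
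$$s\,(\log s)^{O(1)}\,(kD/\varepsilon)^{O(\kappa/\varepsilon)}.$$

By Section 2, the first bound also holds for smooth structured-decomposable PCs with $s$ edges and at most $D$ consecutive sum units. Low-rank and two-factor Monarch layers have $D=O(1)$, and butterfly layers have $D=O(\log s)$. Neither overhead depends separately on $n$. We outline the construction here and prove the theorem in Appendices A.2 and A.3.

**Simulation by sampling.** To skip several layers, each state samples a few successors at the far end and links to them directly. This is accurate unless much of the likelihood of the remaining input comes from rare successors that explain it far better than average.

**Simulation by waiting.** The likelihood of the remaining input is a martingale along the layers. When sampling is inaccurate, we stop this martingale as it first grows by a large factor $L$. The sparse circuit jumps to the layer just before that point and takes the next transition exactly. It thereby falls behind the input, and ignores some variables until it catches up.

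Waiting costs a fixed factor, but it happens only when the likelihood grows by $L$. We therefore compare the new circuit with $p^{1+\delta}$, for $\delta=\varepsilon/\kappa$, and the surplus $L^\delta$ pays for the wait. The places where waiting is needed depend on $x$, so the circuit contains all schedules, with shared states.

**From paths to trees.** We apply this construction to each heavy path of the tree. Ignoring a large side subtree is expensive, so extra nodes in front of it give the circuit room to catch up. A small fraction of the variables is then moved onto the remaining silent nodes.

## 5 Bounding the Overhead from Below

Can the overhead be polynomial in $1/\varepsilon$? Can polylogarithmic overhead give small total variation distance? Both answers are negative.

**Theorem 3 (Lower bound on every tree).** *There is a constant $m_0$ such that the following holds for all $k\ge2$ and even $m\ge m_0$. Some distribution $p$ on $n=\Theta(m^2)$ variables has a normalized path circuit with two layers per variable and size $s=2^{\Theta(\kappa m^2)}$, yet every SHT $q$, on any tree, of size at most $k^{m/100}s$ satisfies*
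$$\sum_x\min\{p(x),q(x)\}\le k^{-m/200}.$$

The proof is in Appendix A.4. Thus the total variation distance remains $1-o(1)$ up to overhead $2^{\Omega(\sqrt{\log k\,\log s})}$.

**Corollary 4 (Dependence on the tolerance).** *For all $k\ge2$ and all $\varepsilon$ below an absolute constant, there is a normalized path circuit $p$ of some size $s$, with two layers per variable, such that every SHT $q$ with $\mathrm{KL}(p\|q)\le\varepsilon n$ has size at least $k^{\Omega(\kappa/\varepsilon)}s$.*

*Proof.* The Bretagnolle–Huber inequality [2] states that $\sum_x\min\{p(x),q(x)\}\ge\frac12 2^{-\mathrm{KL}(p\|q)}$. In Theorem 3 it gives $\mathrm{KL}(p\|q)/n=\Omega(\kappa/m)$. Take the largest even $m\le c\kappa/\varepsilon$, for a small constant $c$. ∎

These instances have $\log s=O(\kappa^3/\varepsilon^2)$, so a fixed power of $\log s$ cannot absorb the bound. For $D=2$ and $k\ge1/\varepsilon$, the path bound of Theorem 2 is therefore optimal up to the constant in its exponent.

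## 6 Related Work

Dang et al. [4] bound the likelihood lost by deleting a given set of edges. They do not compare the resulting model class with other architectures. The latent tree view of structured PCs appears in Zhang et al. [13], who give exact restructuring algorithms. Our conversion is approximate, and we know of no earlier near-linear conversion from stacked sum layers to single sparse layers.

Silent nodes are the analogue of empty transitions in automata. The closest predecessor of our lower bounds is by Hromkovič and Schnitger [6]. They give nondeterministic automata of size $O(r\log r)$ whose equivalents without empty transitions need size $\Omega(r^2)$ over an alphabet of size $r$, and $r2^{\Omega(\sqrt{\log r})}$ over two letters. Bernstein et al. [1] recently proved polynomial lower bounds for Steiner shortcuts and for depth reduction of OR-circuits. These results require the language or reachability relation to be preserved exactly. Theorem 3 allows almost all probability mass to be misplaced, and allows any tree.

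Several of our tools are classical. Graphs without four-cycles and Kronecker powers are standard in monotone lower bounds [7]. Replacing a distribution by a number of samples governed by a likelihood ratio is the idea behind soft covering [5, 11]. Heavy paths come from [10].

## 7 Conclusions

On the Chow–Liu tree, one low-rank layer can improve nearly quadratically on anything that pruning and growing produces. With a free choice of tree, and fixed alphabet and tolerance, structured PCs with polylogarithmically many consecutive sum layers gain only a polylogarithmic factor. These results concern representation, and do not show that a learner finds the simulating circuit. The overhead is far too large for practical conversion at small $\varepsilon$, and Corollary 4 shows that exponential dependence on $1/\varepsilon$ is inherent. The optimal exponent for branching trees, and the case of $D$ polynomial in $s$, remain open.

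## References

[1] A. Bernstein, H. Fleischmann, B. Haeupler, G. Hoppenworth, T. Saranurak. Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043, 2026.

[2] J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1979.

[3] J. Chiu, Y. Deng, A. Rush. Low-rank constraints for fast inference in structured models. *NeurIPS*, 2021.

[4] M. Dang, A. Liu, G. Van den Broeck. Sparse probabilistic circuits via pruning and growing. *NeurIPS*, 2022.

[5] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[6] J. Hromkovič, G. Schnitger. NFAs with and without ε-transitions. *ICALP*, 2005.

[7] S. Jukna, I. Sergeev. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 2013.

[8] A. Liu, G. Van den Broeck. Tractable regularization of probabilistic circuits. *NeurIPS*, 2021.

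[9] R. Peharz, S. Tschiatschek, F. Pernkopf, P. Domingos. On theoretical properties of sum-product networks. *AISTATS*, 2015.

[10] D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

[11] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[12] H. Zhang, M. Dang, B. Wang, S. Ermon, N. Peng, G. Van den Broeck. Scaling probabilistic circuits via Monarch matrices. *ICML*, 2025.

[13] H. Zhang, B. Wang, M. Arenas, G. Van den Broeck. Restructuring tractable probabilistic circuits. *AISTATS*, 2025.

## A Proofs

### A.1 Keeping the Tree

*Proof of Theorem 1.* Let $\ell=\log h$. Choose a linear code $c:\mathbb F_2^\ell\to\mathbb F_2^{20\ell}$ of distance at least $7\ell$ whose coordinates are distinct nonzero linear forms. A random linear map works: by Hoeffding's inequality and a union bound, it fails with probability at most $2^\ell e^{-0.9\ell}+O(\ell^22^{-\ell})$.

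Draw $U,V\in\mathbb F_2^\ell$ and $G\in\{0,1,*\}$ independently and uniformly. The variables are the bits of $c(U)$, the bits of $c(V)$, and two bits $A,B$. If $G\ne *$, set $A=B=G$. Otherwise, $A$ and $B$ copy independently and uniformly chosen coordinates of $c(U)$ and $c(V)$, respectively.

The code bits are pairwise independent. The dependent pairs are exactly $A$ with $B$, $A$ with each bit of $c(U)$, and $B$ with each bit of $c(V)$. They form a spanning tree $T$, which is therefore the unique Chow–Liu tree.

For part 1, give the node of $A$ the state $(U,G)$, the silent node the state $G$, and the node of $B$ the state $(V,G)$. Each leaf has two states and is a function of its parent. The size is $O(h\ell)$.

For part 2, the code bits are independent under $q$ given the states at $A$ and $B$. Their marginal is thus a mixture of at most $h^2/2$ product distributions. Two distinct words $w,w'$ of the form $(c(u),c(v))$ differ in at least $7\ell$ places, so $\pi(w)\pi(w')\le4^{-7\ell}$ for every product distribution $\pi$. Each component therefore gives more than $2^{-7\ell}$ to at most one word. Hence at least half of the $h^2$ words have probability at most $2^{-7\ell}$. Marginalizing cannot increase divergence, so $\mathrm{KL}(p\|q)\ge3.5\ell-2\ell\ge n/30$. ∎

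### A.2 Simulating One Path

Let $Z_0,\dots,Z_M$ be a Markov chain on disjoint state sets, called *layers*. Its transition matrices $P_1,\dots,P_M$ have $s$ nonzero entries in total. Fix layers $0=h_0<h_1<\dots<h_W\le M$ with $W\ge1$, and call $h_1,\dots,h_W$ the *stations*. Fix $0<\delta\le1$.

Station $\tau$ has a finite set $\mathcal X_\tau$ and functions $e_\tau,g_\tau$ of a state in layer $h_\tau$ and a value $x_\tau\in\mathcal X_\tau$. They satisfy $0\le e_\tau\le1$ and $g_\tau\ge e_\tau^{1+\delta}$. For $x\in\mathcal X=\prod_\tau\mathcal X_\tau$, put
$$p(x\mid z_0)=\mathbb E\Big[\prod_{\tau=1}^We_\tau(Z_{h_\tau},x_\tau)\ \Big|\ Z_0=z_0\Big].$$

Let $A_{ii}=I$ and $A_{i,i+1}=P_{i+1}$. For $j\ge i+2$, each row of $A_{ij}$ is the empirical distribution of $R$ independent samples from that row of $P_{i+1}\cdots P_j$.

The new path has nodes $0,\dots,W$, called *slots*. The states of slot $\tau$ are all states of layers $0,\dots,h_\tau$. Those in layer $h_\tau$ are *on time*, and the others are *late*. From layer $i$ at slot $\tau-1$ to layer $j\ge i$ at slot $\tau$, the weights are $A_{ij}$. There is one exception: if $i=h_{\tau-1}$ and $h_\tau=i+1$, only $j=h_\tau$ is allowed. We call this a *forced move*.

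At slot $\tau\ge1$, an on-time state $z$ contributes the factor $g_\tau(z,x_\tau)$, and a late state contributes a constant $\omega$. Let $F(z_0,x)$ be twice the total weight of the state sequences starting at $z_0$. A *schedule* is an allowed sequence of layers.

**Lemma 5 (Path simulation).** *Let $0<\lambda\le1/2$ and $\Gamma\ge1$. Suppose that every schedule with $t$ late slots has $\prod_{\tau\text{ late}}|\mathcal X_\tau|\le\Gamma^t$. Set*
$$\omega=\lambda^2/\Gamma,\qquad L=(2/\omega^2)^{1/\delta},\qquad R=\big\lceil8M^4L^2\ln(2sM^2|\mathcal X|)\big\rceil,$$
*and let $\mu_\tau=\max\{1,\max_z\sum_{x_\tau}g_\tau(z,x_\tau)\}$. The new path has at most $3sM^2R$ nonzero transitions. For some outcome of the samples, all $z_0$ and $x$ satisfy*
$$F(z_0,x)\ge p(x\mid z_0)^{1+\delta},\qquad\sum_{x'}F(z_0,x')\le2e^{3\lambda M}\prod_\tau\mu_\tau .$$

*Proof.* **Size.** Each of the $W\le M$ transitions has at most $s$ identity entries, $s$ exact entries and $sMR$ sampled entries.

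**Mass.** The $A_{ij}$ are stochastic, so a schedule with $t$ late slots contributes at most $2\lambda^{2t}\prod_\tau\mu_\tau$. A schedule is determined by its late slots and the multiset of their layers. The bound follows from
$$\sum_t\binom Wt\binom{M+t-1}{t}\lambda^{2t}\le(1+\lambda)^W(1-\lambda)^{-M}\le e^{3\lambda M}.$$

**Choosing the samples.** We suppress $x$ in the notation. For $z$ in a layer $i\le h_\tau$, let
$$y_\tau(z)=\mathbb E\Big[\prod_{\sigma\ge\tau}e_\sigma(Z_{h_\sigma})\ \Big|\ Z_i=z\Big],$$
and let $y_{W+1}=1$. Dropping a factor shows that $y_\tau\le y_{\tau+1}\le1$.

Fix $\tau$ and write $h=h_\tau$. Fix $z$ in a layer $i\le h_{\tau-1}$ with $y_\tau(z)>0$, and put $r=y_\tau/y_\tau(z)$. Define a function $\varphi_j$ on each layer $j=i,\dots,h$ by
$$\varphi_h=r\,\mathbf 1[r\le L],\qquad\varphi_j=\mathbf 1[r\le L]\cdot P_{j+1}\big(r\,\mathbf 1[r>L]\big)\quad(j<h).$$
Since $P_{j+1}r=r$ on layer $j<h$, all $\varphi_j$ take values in $[0,L]$.

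Started at $Z_i=z$, the sequence $r(Z_j)$ is a martingale with initial value $1$. Let $T$ be the first index at which it exceeds $L$, or $\infty$ if there is none. Optional stopping gives
$$1=\mathbb E[r(Z_h);T>h]+\sum_{j=i}^{h-1}\mathbb E[r(Z_{j+1});T=j+1]\le\sum_{j=i}^h\mathbb E\,\varphi_j(Z_j).$$

For $j\le i+1$, $(A_{ij}\varphi_j)(z)$ equals $\mathbb E\varphi_j(Z_j)$. For larger $j$, Hoeffding's inequality shows that it falls short by more than $1/(4M^2)$ with probability at most $\exp(-R/(8M^4L^2))$. There are at most $sM^2|\mathcal X|$ tuples $(z,j,\tau,x)$, so some outcome avoids every shortfall. Fix that outcome. With $\zeta=1/(2W)$, we have, for all $z,\tau,x$ as above,
$$\sum_{j=i}^h(A_{ij}\varphi_j)(z)\ge1-\zeta/2.\tag{1}$$

**Induction.** Let $F_\tau(z)$ be the total weight of slots $\tau,\dots,W$ given state $z$ at slot $\tau-1$, with $F_{W+1}=1$. We prove by downward induction that
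$$F_\tau(z)\ge(1-\zeta)^{W+1-\tau}\,y_\tau(z)^{1+\delta}.\tag{2}$$
The case $\tau=W+1$ is trivial. For $\tau\le W$, put $c=(1-\zeta)^{W-\tau}$. An on-time state $z'$ of slot $\tau$ has $y_\tau(z')=e_\tau(z')y_{\tau+1}(z')$, so
$$g_\tau(z')F_{\tau+1}(z')\ge c\,y_\tau(z')^{1+\delta}.\tag{3}$$
A late state $z'$ in layer $j<h$ satisfies
$$\omega F_{\tau+1}(z')\ge c\,\omega^2\,\big(P_{j+1}y_\tau^{1+\delta}\big)(z').\tag{4}$$
For $\tau=W$, this holds because the left side is $\omega$. For $\tau<W$, keep only the move to layer $j+1$. It is allowed because $z'$ is late, and it ends late because $j+1\le h<h_{\tau+1}$. Then apply (2) at $\tau+2$ and use $y_{\tau+2}\ge y_\tau$.

If $y_\tau(z)=0$, there is nothing to prove. If the move from $z$ is forced, (3) and Jensen's inequality give (2). Otherwise all layers $i,\dots,h$ are available. Put $a=(A_{ih}\varphi_h)(z)$ and $a'=\sum_{j<h}(A_{ij}\varphi_j)(z)$. By (3), (4), Jensen's inequality and $\omega^2L^\delta=2$,
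$$\frac{F_\tau(z)}{c\,y_\tau(z)^{1+\delta}}\ge(A_{ih}r^{1+\delta})(z)+\omega^2\sum_{j=i}^{h-1}(A_{ij}P_{j+1}r^{1+\delta})(z)\ge a^{1+\delta}+2a'.$$
If $a\ge1$, this is at least $1$. If $a<1$, then $a^{1+\delta}\ge a^2\ge2a-1$, so by (1) it is at least $1-\zeta$. This proves (2).

Finally, $(1-\zeta)^W\ge1/2$, so $F=2F_1\ge p^{1+\delta}$. ∎

### A.3 Simulating a Whole Circuit

*Proof of Theorem 2.* It suffices to obtain $q\ge2^{-O(\varepsilon n)}p$ and then rescale $\varepsilon$. Set
$$\delta=\varepsilon/\kappa,\qquad\lambda=\varepsilon/D,\qquad b=\lceil20\kappa/\varepsilon\rceil,\qquad\ell=b+\lceil(\log s)/\varepsilon\rceil.$$
If $n\le b$, use the HMM whose state is the whole input. It is exact and has size at most $nk^n=k^{O(\kappa/\varepsilon)}$. Assume from now on that $n>b$.

**Cutting into pieces.** Insert silent identity copies of nodes until every node has at most two children. This at most doubles the size and the number of nodes. Give each node weight $1/D$, plus $1$ if it carries a variable. The total weight is at most $3n$.

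Working upward, cut the edge above a node whenever its remaining subtree has weight at least $\ell$. There are at most $3n/\ell$ cuts, and hence at most $4n/b$ pieces. Each piece has weight below $2\ell+2$, so it has $O(\ell)$ variables and $O(D\ell)$ nodes.

Below each cut, replace the cut matrix by a uniform root distribution. Let $p_i$ be the distribution of piece $i$. Matrix entries are at most $1$ and each node has at most $s$ states, so
$$p\le s^{3n/\ell}\prod_ip_i\le2^{3\varepsilon n}\prod_ip_i.$$
Discard the pieces without variables. The remaining pieces have total size $O(s)$.

**A sufficient condition.** We will build a circuit $f$ of the required size, without silent nodes, such that
$$f\ge\prod_ip_i^{1+\delta}\qquad\text{and}\qquad\sum_xf(x)\le2^{O(\varepsilon n)}.\tag{5}$$
Given $f$, one more state per node yields $f+k^{-n}$. If $p(x)\le k^{-n}$, this is at least $p(x)$. Otherwise $p(x)^\delta\ge2^{-\varepsilon n}$, so $f(x)\ge2^{-6\varepsilon n}p(x)^{1+\delta}\ge2^{-7\varepsilon n}p(x)$. Normalizing gives $q$.

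**The path case.** In each piece, sum out the first variable, which can only increase $p_i$. Add a one-state layer $0$ and attach that variable to it with the table $1$. Apply Lemma 5, taking the nodes of the other variables as stations, with $g_\tau=e_\tau$ and $\Gamma=k$. If there are no other variables, keep only layer $0$.

This gives a path without silent nodes that computes some $f_i\ge p_i^{1+\delta}$. Its mass is at most $2k\,e^{3\lambda M_i}$, where $M_i$ is the number of nodes of the piece. Join each one-state root to the last node of the preceding piece by a column of ones. The product $f=\prod_if_i$ has mass at most $(2k)^{4n/b}e^{3\varepsilon n}$, so (5) holds.

Here $M_i=O(D\ell)$, $\ln|\mathcal X|=O(\kappa\ell)$ and $L=(2k^2D^4/\varepsilon^4)^{\kappa/\varepsilon}$. The size bound of Lemma 5 gives the second bound of the theorem.

**The general case: bundling.** In each piece, work upward. The *pending* variables of a node are its own variable and those passed up by its children. If there are at least $b$, they form a *bundle* at that node. Otherwise they are passed up, and any left at the root form a last bundle. Fewer than $2b$ variables are pending at any node. Put $K=k^{2b}$.

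Enlarge each state by the values of its pending variables, require parents and children to agree, and multiply the old tables into the matrices. This preserves $p_i$ and multiplies the size by at most $K^2$. Each bundle is now a single variable with at most $K$ values, read from the state of its node. Normalize, and delete the subtrees without bundles. If piece $i$ has $N_i$ bundles, then $N_i=O(\log s)$ and $\sum_iN_i\le5n/b$.

**Heavy paths.** Partition piece $i$ into paths by always continuing to a child whose subtree has the most bundles. Every leaf has a bundle, so there are at most $N_i$ paths. A *pendant* of a path is a bundle on it or a subtree hanging off it. Its weight is its number of bundles. There are at most $2N_i$ pendants. A hanging subtree has at most half the bundles of its parent's subtree, so each bundle belongs to at most $H=\lfloor\log N_i\rfloor+1$ pendants.

For each pendant of weight $w$ at a node $v$, insert $\lceil w/H\rceil$ consecutive identity copies of $v$ after $v$. These copies are the stations. Move the pendant to the last copy, and give the others $|\mathcal X_\tau|=1$ and $e_\tau=g_\tau=1$. The piece has at most $3N_i$ stations.

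By the forced moves, the last station of a group is late only if the whole group is late. Its pendant has at most $K^w$ values. The hypothesis of Lemma 5 therefore holds with $\Gamma=K^H$.

Apply the lemma to the paths from the bottom up. Layer $0$ is the node from which a path hangs, or a new one-state root for the top path. For a bundle, take $g_\tau=e_\tau$. For a subtree, let $e_\tau$ be its conditional distribution and let $g_\tau$ be the function $F$ already built for it.

The result is a latent tree circuit. To see this, identify slot $0$ of each hanging path with the on-time states of the slot that carries it. Give every node of a hanging subtree one extra state whose subcircuit computes $1$. Link the late states of the carrying slot to that state, with weight $\omega$. Other constant factors are absorbed into the matrices.

By induction over the paths, piece $i$ now computes some $f_i\ge p_i^{1+\delta}$. Join the one-state roots to obtain $\prod_if_i$. There are at most $5n/b$ paths, with $O(Dn)$ layers in total. The mass is therefore at most $2^{5n/b}e^{O(\lambda Dn)}=2^{O(\varepsilon n)}$.

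**Removing the silent nodes.** At each node with a bundle, enlarge the state by the value of the bundle and multiply its table into the matrix. Then put each variable of the bundle on its own leaf, which copies it from that state. This multiplies the size by $K^{O(1)}$. All variables are now on leaves, and there are at most $\sum_i(3N_i+1)\le20n/b\le n$ silent nodes.

For each silent node, choose a distinct variable and delete its leaf, which sums the variable out. Attach it to the silent node with the table $1$. No value of the function decreases, and the mass grows by at most $k^{20n/b}\le2^{\varepsilon n}$. Thus (5) holds.

It remains to bound the size. We have $K=2^{O(\kappa^2/\varepsilon)}$ and $2^H=O(\log s)$. Hence $\Gamma=(\log s)^{O(\kappa^2/\varepsilon)}$ and
$$L=(2\Gamma^2/\lambda^4)^{\kappa/\varepsilon}\le(D\log s)^{O(\kappa^3/\varepsilon^2)}.$$
The total overhead is polynomial in $L$, $K$, $D$ and $\ell$, which gives the first bound. ∎

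### A.4 A Lower Bound on Every Tree

*Proof of Theorem 3.* Throughout, $m$ is larger than a suitable absolute constant.

**The distribution.** Let $Q$ be a power of two with $k^{2m}\le Q<2k^{2m}$. Consider the incidence graph of the points and nonvertical lines of $\mathbb F_Q^2$. It is $Q$-regular with $Q^2$ vertices per side, and distinct vertices have at most one common neighbor.

Let $\mathcal U$ and $\mathcal V$ be the sets of $m$-tuples of points and of lines, each of size $N=Q^{2m}$. Let $E$ consist of the $Q^{3m}$ pairs $(u,v)$ that are adjacent in every coordinate. A *fiber* is a set of $Q$ tuples obtained by fixing all coordinates but one and letting that one range over the neighbors of a vertex.

Put $\ell=\lceil12(\log N)/\kappa\rceil=\Theta(m^2)$. Choose injective codes $c:\mathcal U\to[k]^\ell$ and $c':\mathcal V\to[k]^\ell$, each with two properties.

* **(C1)** For any set of at least $\ell/4$ positions, all but at most $26$ tuples are uniquely determined by their symbols there.
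* **(C2)** For any fiber and any pattern on $\xi\le m$ positions, at most $2Qk^{-\xi}$ tuples of the fiber match the pattern.

Random codes work with high probability. Injectivity fails with probability at most $N^{-10}$. For (C1), fix the positions and reveal the codewords in turn. Each repeats an earlier restriction with conditional probability at most $N^{-2}$. Fourteen repeats thus have probability at most $N^{-14}$, and there are at most $2N^{12}$ sets of positions. For (C2), the Chernoff bound gives failure probability at most $\exp(-k^m/3)$ for each of $2^{O(\kappa m^2)}$ choices.

Let $p$ be uniform on the words
$$\big(c(u),\ \underbrace{1,\dots,1}_{m/2-1},\ c'(v)\big),\qquad(u,v)\in E.$$
Its path circuit holds a uniform $u$ for $\ell$ nodes while emitting $c(u)$. It then makes $m$ transitions, each replacing one coordinate by a random neighbor. Finally, it holds $v$ for $\ell$ nodes while emitting $c'(v)$. Of the $m-1$ intermediate nodes, every second one emits a constant symbol and the rest are silent. The size is $s=(2\ell-1)N+mNQ\le2mQ^{2m+1}$.

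Put $B=k^{m/100}$, so that $B\ge4m$ and $Q\ge B^{200}$. Let $q$ be an SHT of size at most $Bs$. Probabilities below refer to the joint law of its states and its output $X$.

**Locating the two codewords.** Choose a weighted centroid $w_0$ of the tree, so that every component left by its removal contains at most $\ell/2$ positions of the first codeword. Treat the variable at $w_0$ as one more part. Group the parts greedily into two groups, whose sets of first-codeword positions $I,I'$ each have size at least $\ell/4$. Given the state at $w_0$, $X_I$ and $X_{I'}$ are independent.

Choose a node and sets $J,J'$ for the second codeword in the same way. Let $w_0,\dots,w_d$ be the path between the two nodes, with states $Y_0,\dots,Y_d$. If $d>0$, name the sets so that $I$ avoids the branch at $w_0$ toward $w_d$, and $J$ avoids the branch at $w_d$ toward $w_0$.

Let $\hat U$ be the unique tuple whose codeword agrees with $X$ on $I$, and leave it undefined if there is no unique such tuple. Define $\hat V$ from $J$ likewise. Let $\alpha_i$ and $\beta_i$ be their conditional laws given $Y_i$. These are measures of total mass at most one.

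**Exceptional pairs.** Call $(u,v)\in E$ *exceptional* if one of $I,I',J,J'$ fails to determine the corresponding tuple, or if
$$\alpha_i(u)\,\beta_{i'}(v)\ge B^3Q^{1-m}\tag{6}$$
for some $i$, some $i'\in\{i,i+1\}$ and some value of $(Y_i,Y_{i'})$ with positive probability.

There are at most $2Bs\le B^2Q^{2m+1}$ such choices of indices and states. Each makes (6) true for at most $Q^{m-1}/B^3$ pairs. By (C1), the exceptional pairs therefore have $p$-mass at most $1/B+104/N\le2/B$.

Let $\mathcal G$ be the event that $X$ is the word of a nonexceptional pair $(u,v)$. On $\mathcal G$ we have $(\hat U,\hat V)=(u,v)$. We will show that $\Pr[\mathcal G]=O(nm/B)$.

**The end nodes.** Given $Y_0$, the tuples decoded from $I$ and $I'$ are independent. They therefore agree on a value $u$ with $\alpha_0(u)<1/B$ with probability at most $1/B$. The same holds at $w_d$. On $\mathcal G$, outside an event of probability $2/B$,
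$$\alpha_0(u)\ge1/B,\qquad\beta_d(v)\ge1/B.\tag{7}$$

**The inner nodes.** Fix $0<i<d$ and condition on $Y_i$. Removing $w_i$ leaves a *left* component containing $w_0$ and $I$, and a *right* component containing $w_d$ and $J$. In particular, $\hat U$ and $\hat V$ are independent. Let $\xi_i$ count the first-codeword positions outside the left component, and let $\eta_i$ count the second-codeword positions outside the right component. Cap both counts at $m$.

In each coordinate, call a vertex *heavy* if its marginal under $\alpha_i$ (for points) or $\beta_i$ (for lines) is at least $B^{-2}$. Call it *special* if it is heavy or adjacent to two heavy vertices. Each side has at most $B^2$ heavy vertices, and hence at most $B^4$ special ones.

Fix a coordinate, and let $\alpha,\beta$ be the two marginals restricted to vertices that are not heavy. Write $\mathcal N(a)$ for the neighborhood of $a$. By Cauchy–Schwarz,
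$$\Big(\sum_{l}\beta(l)\,\alpha(\mathcal N(l))\Big)^2\le\sum_{a,a'}\alpha(a)\alpha(a')\,\beta\big(\mathcal N(a)\cap\mathcal N(a')\big)\le2B^{-2}.$$
Indeed, the terms with $a=a'$ total at most $B^{-2}$, and so do the others, since distinct points share at most one line. Thus on $\mathcal G$, outside an event of probability $2m/B$, every coordinate of $(u,v)$ has a heavy endpoint. Call such a pair *regular*.

In a regular pair, each coordinate $t$ has exactly one of three types:

1. $v_t$ is not special, and $u_t$ is its unique heavy neighbor;
2. $u_t$ is not special, and $v_t$ is its unique heavy neighbor;
3. both are special.

Let $j_i$ and $r_i$ be the numbers of coordinates of types 2 and 3. Set $\bar\xi_i=\xi_i\mathbf 1[j_i\ge1]$ and $\bar\eta_i=\eta_i\mathbf 1[j_i+r_i<m]$. We claim that on $\mathcal G$, outside a further event of probability $8/B$,
$$\alpha_i(u)\ge B^{-6r_i-1}Q^{-j_i}k^{\bar\xi_i},\qquad\beta_i(v)\ge B^{-6r_i-1}Q^{j_i+r_i-m}k^{\bar\eta_i}.\tag{8}$$

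To prove the first inequality, condition also on all variables outside the left component. This fixes $v$ and $\xi_i$ symbols that $c(u)$ must match on $\mathcal G$, while $\hat U$ keeps the law $\alpha_i$. Fix a value $r$ of $r_i$. This determines $j_i$, because $j_i+r$ is the number of special coordinates of $v$.

There are at most $(mB^4)^r\le B^{5r}$ choices for the type 3 coordinates and the values of $u$ on them. The type 1 coordinates of $u$ are determined by $v$. For each choice, the remaining candidates lie in a product of $j_i$ neighborhoods. If $j_i\ge1$, this product is a disjoint union of fibers. By (C2), there are at most $2B^{5r}Q^{j_i}k^{-\bar\xi_i}$ matching candidates in total.

The candidates that violate the first inequality therefore have $\alpha_i$-mass at most $2B^{-r-1}$. Summing over $r$ gives at most $4/B$. The second inequality is symmetric, which proves the claim.

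**A contradiction.** Suppose that $\mathcal G$ and (7) hold, and that at every inner node the pair is regular and satisfies (8). Then (6) fails for all indices. If $d=0$, this contradicts (7). Otherwise set $j_0=r_0=r_d=0$, $j_d=m$ and $\bar\xi_0=\bar\eta_d=0$, so that (7) takes the form of (8).

At an inner node, (8) and the failure of (6) give $Q^{r_i-1}<B^{12r_i+5}$. Since $Q\ge B^{200}$, this forces $r_i\le1$. On the edge from $w_{i-1}$ to $w_i$, they then give
$$Q^{\,j_i+r_i-j_{i-1}-1}\;k^{\bar\xi_{i-1}+\bar\eta_i}<B^{17}.$$
Hence $j_i\le j_{i-1}+1$. Whenever equality holds, $r_i=0$ and $\bar\xi_{i-1}+\bar\eta_i<0.17m$.

Let $i_1$ and $i_2$ be the first indices at which $j_i$ equals $2$ and $m-1$, respectively. Equality holds at both. Therefore $\xi_{i_1-1}<0.17m$ and $\eta_{i_2}<0.17m$, and neither count is affected by the cap.

The nodes $w_{i_1-1},\dots,w_{i_2}$ are inner nodes, and there are at least $m-1$ of them. Each carries a variable, because $q$ has no silent nodes. At most $\xi_{i_1-1}$ of these variables belong to the first codeword, at most $\eta_{i_2}$ belong to the second, and at most $m/2-1$ are constant. This gives $m-1<0.84m-1$, a contradiction.

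So $\mathcal G$ is contained in the excluded events, and $\Pr[\mathcal G]\le(2+n(2m+8))/B$. Adding the $p$-mass of the exceptional pairs,
$$\sum_x\min\{p(x),q(x)\}\le\frac{O(m^3)}{B}\le B^{-1/2}=k^{-m/200}.\qquad∎$$
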